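# The Price of Merging Sources in Multi-Source Transfer Learning: A Tight Exponential Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The UOWQ framework of Zhang et al. obtains optimal source weights from a quadratic program with one variable per source. To scale it to many sources, its authors propose clustering or aggregating the sources first. We determine how far this proposal can go. The answer depends on one number, $L=N\rho^2/d$, where $N$ is the total source sample size, $\rho$ is the Fisher radius of the sources, and $d$ is the parameter dimension. For $m\ge\max\{2,L\}$, the best partition into $m$ clusters has worst-case relative excess K-L risk $\Theta(x/\log(2+x))$, where $x=L/\log m$. Hence $\exp(\Theta(L/\varepsilon))$ clusters are necessary and sufficient to stay within a factor $1+\varepsilon$ of the UOWQ optimum for every target. The same exponential number is needed when clusters are replaced by arbitrary overlapping mixtures of sources. If the mixtures may be combined with signed coefficients, the number drops to $\Theta(L/\varepsilon)$.

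## I. Introduction

A learner with little target data can reduce its variance by training on source data as well, at the cost of some bias. Zhang et al. [1] quantify this trade-off for the weighted maximum likelihood estimator (MLE). Their framework, UOWQ, expresses the Kullback–Leibler (K-L) risk through the Fisher information and the parameter discrepancies, and minimizes it over nonnegative source weights.

With $K$ sources, the method needs $K$ pretrained models and a $K$-dimensional quadratic program. For large $K$, it is suggested in [1, Sec. IV-B] that similar domains be clustered or aggregated beforehand. The statistical cost of this step is not analyzed there. The same step is common in language-model training, where a corpus is grouped into domains once and then reweighted for many targets [7]–[9].

The cost is not obvious, because optimal weights make the biases of different sources cancel. A merged source may be useful while far from the target. Conversely, merging two nearby sources may remove the one direction that a target needs. We therefore ask how many merged sources must be kept so that reweighting them is nearly optimal for every target. Table I gives the answer.

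**Table I.** Worst-case cost of keeping $m\ge\max\{2,L\}$ merged sources. Here $x=L/\log m$, $\varepsilon\le1$, and $L/\varepsilon$ is large.

| Merging scheme | Relative excess risk | Number needed for excess $\varepsilon$ |
|---|---|---|
| Clusters | $\Theta\big(x/\log(2+x)\big)$ | $\exp(\Theta(L/\varepsilon))$ |
| Overlapping mixtures | $\Omega\big(L/\log^2m+\min\{x,x^{1/3}\}\big)$ | $\exp(\Theta(L/\varepsilon))$ |
| Mixtures with signed coefficients | $\Theta(L/m)$ | $\Theta(L/\varepsilon)$ |

This paper makes three contributions.

- **Tight price of clustering.** We prove matching bounds whose constants do not depend on $K$, $d$ or the sample sizes. In the hard example, separate sources achieve risk $O(d/N)$, while every clustering leaves half of a fixed set of targets with almost no benefit from transfer.
- **Lower bound for every aggregation.** We show that exponentially many merged sources are needed even if each one is an arbitrary mixture of the original sources.
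- **A way around the bound.** We show that signed combinations of $O(L/\varepsilon)$ ordinary mixtures suffice, and that this is optimal.

Section II discusses earlier work and Section III sets up the problem. Section IV states the main results and Section V treats algorithms. All proofs are in the Appendix.

## II. Related Work

### A. Source Weighting

Optimal weights for nearby tasks are derived in [1], [2]. Learning such weights from data is studied in [3], and the minimax cost of not knowing the source biases in [4]. A limitation of nonnegative reweighting in classification, caused by reversed source labels, is shown in [5]. The loss studied here is of a different kind: it occurs when all parameters are known and nonnegative weights on the original sources perform well.

### B. Source Clustering and Data Mixing

Cluster structure among the sources is exploited for transfer in [6]. In data mixing, [7] and [9] reweight the cells of a partition, and [7] examines the number of cells empirically. The method of [8] reweights a few fixed mixtures of fine-grained domains. These are the two forms of merging that we analyze. We know of no earlier bound on the number of merged sources needed to preserve the optimal transfer risk.

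### C. Covariance Loss and Communication Complexity

The closest mathematical work concerns the covariance lost when a bounded random vector is averaged over a partition. Boedihardjo, Strohmer and Vershynin [10] posed this problem and nearly solved it. Jain, Sah and Sawhney [11] found the optimal Frobenius-norm rate using principal components and randomized rounding. We use their construction for bounded $x$, and Remark 6 explains why it does not settle our problem.

Our bound for overlapping mixtures adapts the Gaussian projection argument and the "joker" idea that Chakrabarti and Regev [12] developed for the Gap-Hamming problem.

## III. Preliminaries

Logarithms are natural, $|\cdot|$ is the Euclidean norm, $t_+=\max\{t,0\}$, and $\bar\Phi$ is the standard normal tail. The symbols $c$, $C$, $\asymp$ and $\Theta$ involve only absolute constants.

### A. K-L Risk of the Weighted MLE

The target has parameter $\theta_0\in\mathbb R^d$ and $N_0$ samples. Source $i\in\{1,\dots,K\}$ has parameter $\theta_i$, $N_i$ samples and weight $w_i$. Let $J$ be the Fisher information and $\|z\|_J^2=z^\top Jz$. For discrepancies of order $N_0^{-1/2}$, it is shown in [1, Sec. IV-B] that all samples should be used, and that the expected K-L divergence is, up to $o(1/N_0)$,

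$$
R(w)=\frac d2\cdot\frac{N_0+\sum_iN_iw_i^2+\frac1d\big\|\sum_iN_iw_i(\theta_i-\theta_0)\big\|_J^2}{\big(N_0+\sum_iN_iw_i\big)^2}.\tag{1}
$$

We work with (1), keeping $J$ fixed and treating sample sizes as positive reals. In the Gaussian location model $\mathcal N(\theta,I_d)$, (1) is the exact risk.

Let $N=\sum_{i\ge1}N_i$, and suppose that $\|\theta_i-\bar\theta\|_J\le\rho$ for some $\bar\theta$ and all $i\ge1$. The *heterogeneity* of the sources is

$$L=N\rho^2/d .$$

To leading order, this is twice the number of source samples per parameter times the K-L radius of the sources.

Draw a source index $i$ with probability $N_i/N$. We regard functions of $i$, including $w$, as random variables, and write $\|f\|^2=\mathbb Ef^2$. Put

$$Y_i=\sqrt{N/d}\,J^{1/2}(\theta_i-\bar\theta),\qquad y_0=\sqrt{N/d}\,J^{1/2}(\theta_0-\bar\theta).$$

Then $|Y|^2\le L$, and

$$
R(w)=\frac d2\cdot\frac{N_0+NQ(w)}{(N_0+N\,\mathbb Ew)^2},\qquad Q(w)=\|w\|^2+\big|\mathbb E[w(Y-y_0)]\big|^2.\tag{2}
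$$

Every finitely supported $Y$ in $\mathbb R^k$ arises this way in each dimension $d\ge k$, with discrepancies of order $N^{-1/2}$.

### B. Problem Formulation

**Definition 1 (Merging).** An *aggregation of size $m$* is a list of at most $m$ nonzero functions $f_j\ge0$ of the source index. It permits the weights
$$\mathcal W=\Big\{\sum_j\alpha_jf_j:\alpha_j\ge0\Big\}.$$
Its *overlap* is the largest number of $f_j$ that are positive at one source. It is a *clustering* if the $f_j$ are the indicators of a partition. A *signed aggregation* allows all real $\alpha_j$.

Running UOWQ on the merged sources gives the risk $R_{\mathcal W}=\min_{w\in\mathcal W}R(w)$. Running it on the original sources gives $R^*=\min_{w\ge0}R(w)$.

**Definition 2 (Price).** The *price* of $\mathcal W$ is
$$\Pi(\mathcal W)=\sup_{N_0,\theta_0}\frac{R_{\mathcal W}}{R^*}-1 .$$
For a given family of sources, take the infimum of the price over clusterings of size $m$. Let $\Pi_{\rm cl}(L,m)$ be the supremum of this value over all families with $|Y|^2\le L$, for all $K$ and $d$. Define $\Pi_{\rm agg}(L,m)$ and $\Pi_{\rm sgn}(L,m)$ in the same way for aggregations and signed aggregations.

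The merging may use the exact source parameters, and the coefficients $\alpha_j$ may use the exact target parameter. The only restriction is that the merging is fixed before the target is chosen. Without it, the optimal weight vector itself could serve as a single aggregate.

## IV. Theoretical Characterization of the Price of Merging

We first express the price without reference to the target. We then treat clusterings and general aggregations in turn.

### A. A Dual Formula

For an affine function $\ell$, we also write $\ell$ for the random variable $\ell(Y)$. Let
$$H_{\mathcal W}(\ell)=\max\{\mathbb E[w\ell]:w\in\mathcal W,\ \|w\|\le1\}.$$

**Lemma 3** (proved in Appendix A). *For every aggregation, signed or not,*
$$
1+\Pi(\mathcal W)=\sup_{|\nabla\ell|=1}\ \frac{1+\|\ell_+\|^2}{1+H_{\mathcal W}(\ell)^2}.\tag{3}
$$
*For a clustering with cluster label $S$, we have $H_{\mathcal W}(\ell)=\|\mathbb E[\ell\mid S]_+\|$ and*
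$$
\Pi(\mathcal W)\le\big\|\mathbb E\operatorname{Cov}(Y\mid S)\big\|_{\rm op}.\tag{4}
$$

A cheap merging must therefore be able to imitate the weights $\ell_+$ in every direction.

### B. Clustering

**Theorem 4** (proved in Appendices B and C). *Let $L>0$, $m\ge\max\{2,L\}$ and $x=L/\log m$. Then*
$$
\Pi_{\rm cl}(L,m)\asymp\frac{x}{\log(2+x)}.
$$

By (4), pooling all sources into one cluster has price at most $L$. Theorem 4 shows that polynomially many clusters, in terms of $L$, improve this guarantee only by a factor of order $\log^2L$.

The lower bound is the case $\Delta=1$ of the following example.

**Proposition 5** (proved in Appendix C). *In the setting of Theorem 4, let $1\le\Delta\le m$. There is an integer $k\asymp\log m\cdot\log(\Delta(2+x))$ with the following property. Put $v=L/k$, and place sources of equal size at the points $Y\in\{\pm\sqrt v\}^k$. Then every aggregation of size $m$ and overlap at most $\Delta$ has price at least $v/70$.*

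*Moreover, if $v\ge1$, there is a fixed list of targets with $|y_0|^2\le L$ such that, for each of these aggregations, at least half of the targets satisfy*
$$
R^*\le\frac{49\,d}{N},\qquad R_{\mathcal W}\ge\frac{d}{2(N_0+70N/v)}\qquad\text{for all }N_0 .
$$

Suppose that $1\ll N/N_0\ll v$. The separate sources are then worth a constant fraction of $N$ target samples. After merging, the risk is $1-o(1)$ times the target-only risk $d/(2N_0)$. Since the list of targets is fixed, randomizing the merging does not avoid this.

**Remark 6 (Connection to Prior Work).** The right side of (4) is the covariance loss of [10], [11], measured in operator norm. Its optimal worst-case value has order $x$. The upper bound is Step 1 of Appendix B. For the lower bound, take the cube with $k=\lceil4\log m\rceil$, where (5) below shows that $m$ clusters retain at most half of the total variance.

Covariance loss thus overstates the price by the unbounded factor $\log(2+x)$, and lower bounds on it do not transfer to our problem. The difference arises because a target can concentrate its weight on the few clusters that lie unusually far in its direction.

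### C. Overlapping Aggregation

Overlap lets each source take part in many mixtures, each suited to a different direction. This does not remove the exponential barrier.

**Theorem 7** (proved in Appendix D). *For all $L>0$ and $m\ge2$, with $x=L/\log m$,*
$$\Pi_{\rm agg}(L,m)\ge c\min\{x,x^{1/3}\}.$$
*If $m\ge L$, then also $\Pi_{\rm agg}(L,m)\ge cL/\log^2m$.*

Since $\Pi_{\rm agg}\le\Pi_{\rm cl}$, Theorem 4 shows that these bounds are tight when $x=O(1)$ and when $L\le m\le L^{O(1)}$. In both ranges, overlap improves the worst case by at most a constant factor.

**Corollary 8** (proved in Appendix D). *Let $0<\varepsilon\le1$ and $L/\varepsilon\ge C$. The least $m$ that guarantees price at most $\varepsilon$ is $\exp(\Theta(L/\varepsilon))$, both for clusterings and for aggregations.*

## V. Practical Algorithms

The bounds above concern the best possible merging. Merging by similarity, which is the criterion suggested in [1], can be much worse than that.

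**Proposition 9** (proved in Appendix E). *For every $L>0$ and $m\ge2$, there are $2m$ sources with $|Y|^2\le L$ that form $m$ well-separated pairs and have the following property. Merging each pair has price at least $L/200$, whereas some clustering of size two has price at most $L/m$.*

A proposed clustering can instead be certified by (4), which requires one eigenvalue computation and no target data.

The exponential barrier disappears if the merged sources are combined in parameter space with signed coefficients.

**Algorithm 1: Signed aggregation**

1. Compute the top $m-1$ unit eigenvectors $\mathbf e_j$ of $\mathbb E[YY^\top]$, or all $d$ of them if $d<m-1$.
2. Fit one weighted MLE on the source data for each of the weightings $f_0=1$ and $f_j=2\sqrt L+\langle\mathbf e_j,Y\rangle$.
3. Given a target, maximize $2\mathbb Ew-Q(w)$ over $w=\sum_j\alpha_jf_j$ with real $\alpha_j$. This is a linear system of size at most $m$.
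4. Return the affine combination of the target MLE and the fitted parameters, with coefficients proportional to $N_0$ and $N\alpha_j\mathbb Ef_j$.

Every likelihood maximized here has positive weights, as [1] requires. In the Gaussian location model, the output has risk exactly $R(w)$. As with the optimal weights of [1], the guarantee below assumes known discrepancies.

**Proposition 10** (proved in Appendix E). *For all $L>0$ and $m\ge1$,*
$$\frac{L}{2(m+1)}\le\Pi_{\rm sgn}(L,m)\le\frac Lm ,$$
*and the aggregation in Algorithm 1 satisfies the upper bound.*

## VI. Conclusion

Keeping the UOWQ risk within a factor $1+\varepsilon$ for all targets takes $\exp(\Theta(L/\varepsilon))$ merged sources in the worst case, with or without overlap. For clusterings, we determined the price up to constants for all $m\ge\max\{2,L\}$. Signed combinations need only $\Theta(L/\varepsilon)$ merged sources.

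These are worst-case statements about the risk (1), and the hard instances have many small sources. They do not concern the estimation of discrepancies or the running time of the full quadratic program. The exact price of overlapping aggregation remains open when $m$ is superpolynomial but subexponential in $L$.

## Appendix

We use three standard facts; see, e.g., [16]. Here $D$ denotes the K-L divergence.

**(F1) Variational inequality.** We have $\mathbb E_\nu g\le D(\nu\|\mu)+\log\mathbb E_\mu e^g$. Let $\xi$ be standard Gaussian or uniform on $\{\pm1\}^k$, and let $f$ be a probability density with respect to its law. Taking $g$ linear, and then using Jensen's inequality, gives
$$
|\mathbb E[f\xi]|^2\le2\,\mathbb E[f\log f]\le2\log\|f\|^2.\tag{5}
$$

**(F2) Hellinger bound.** For every event $A$, $\big(\sqrt{\nu(A)}-\sqrt{\mu(A)}\big)^2\le D(\nu\|\mu)$.

**(F3) Symmetrization and contraction.** Let $g_j$ be i.i.d., let $\epsilon_j$ be independent random signs, and let $\psi$ be $\lambda$-Lipschitz with $\psi(0)=0$. For a class of functions $h$,
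$$\mathbb E\sup_h\Big|\frac1M\sum_{j=1}^M\psi(h(g_j))-\mathbb E\psi(h(g_1))\Big|\le4\lambda\,\mathbb E\sup_h\Big|\frac1M\sum_{j=1}^M\epsilon_jh(g_j)\Big|.$$

### Appendix A: Proof of Lemma 3

For $w\ne0$, the Cauchy–Schwarz inequality gives
$$(N_0+N\mathbb Ew)^2\le\big(N_0+NQ(w)\big)\big(N_0+N(\mathbb Ew)^2/Q(w)\big).$$
If $\mathbb Ew\neq0$, equality holds once $w$ is rescaled so that $Q(w)=\mathbb Ew$. Hence, by (2),
$$
R_{\mathcal W}=\frac{d}{2(N_0+Ns_{\mathcal W})},\qquad s_{\mathcal W}=\max_{0\ne w\in\mathcal W}\frac{(\mathbb Ew)^2}{Q(w)}=\max_{w\in\mathcal W}\{2\mathbb Ew-Q(w)\}.\tag{6}
$$
Write $s^*$ for this quantity when $\mathcal W$ is the whole nonnegative orthant. Then $\sup_{N_0}R_{\mathcal W}/R^*=\max\{1,s^*/s_{\mathcal W}\}$.

Apply $-|z|^2=\min_\beta\{|\beta|^2+2\langle\beta,z\rangle\}$ to the second term of $Q$, and put $\ell(y)=1+\langle\beta,y-y_0\rangle$. This gives
$$s_{\mathcal W}=\max_{w\in\mathcal W}\min_\beta\big\{|\beta|^2+2\mathbb E[w\ell]-\|w\|^2\big\}.$$
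The objective is strongly concave in $w$ and strongly convex in $\beta$, and $\mathcal W$ is a closed convex cone. We may therefore exchange the two operations:
$$
s_{\mathcal W}=\min_{\ell(y_0)=1}\big\{|\nabla\ell|^2+H_{\mathcal W}(\ell)^2\big\}.\tag{7}
$$
For the orthant, $H_{\mathcal W}(\ell)=\|\ell_+\|$, and (7) is the familiar duality between nearest points and the squared hinge loss [13]. Homogeneity and continuity in $\ell$ now give "$\le$" in (3). Here we use that the right side of (3) is at least one, as any $\ell$ positive on all sources shows.

For "$\ge$", let $\ell$ have unit gradient $u$. We may assume $\mathbb E\ell_+>0$, since otherwise its ratio is at most one. Set
$$
F=1+\|\ell_+\|^2,\qquad y_0=\frac{u+\mathbb E[\ell_+Y]}{\mathbb E\ell_+},\qquad s_0=\frac{(\mathbb E\ell_+)^2}{F}\le1.\tag{8}
$$
Then $Q(\ell_+)=F$ and $\ell(y_0)=F/\mathbb E\ell_+$. Using $w=\ell_+$ in (6) and $\ell/\ell(y_0)$ in (7), we get
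$$
s^*\ge s_0,\qquad s_{\mathcal W}\le s_0\,\frac{1+H_{\mathcal W}(\ell)^2}{F}.\tag{9}
$$
This proves (3).

For a clustering, $\mathcal W$ consists of the nonnegative functions of $S$, which gives the stated formula for $H_{\mathcal W}$. Apply $t_+^2\le r_+^2+2r_+(t-r)+(t-r)^2$ with $t=\ell$ and $r=\mathbb E[\ell\mid S]$. Taking expectations yields
$$\|\ell_+\|^2\le H_{\mathcal W}(\ell)^2+\mathbb E\operatorname{Var}(\ell\mid S),$$
and (4) follows from (3). ∎

### Appendix B: Proof of the Upper Bound in Theorem 4

A *random label* $S$ is generated from the source index using additional randomness. For such a label, put
$$H_S(f)=\|\mathbb E[f\mid S]_+\|=\max\{\mathbb E[\phi(S)f]:\phi\ge0,\ \|\phi(S)\|\le1\}.$$
This is $1$-Lipschitz in $f$ with respect to $\|\cdot\|$. If $S$ takes finitely many values, then
$$
H_S(f)^2=\sum_{j:\,\mathbb P(S=j)>0}\frac{(\mathbb E[f\mathbf 1_{S=j}])_+^2}{\mathbb P(S=j)}.\tag{10}
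$$

Let $P_k$ project onto the top $k$ eigenvectors of $\mathbb E[YY^\top]$, with $P_k=I$ if $k\ge d$. Write $\tilde\ell=\ell(P_kY)$. The matrix has trace at most $L$, so
$$
\|\ell-\tilde\ell\|^2\le L/(k+1)\qquad\text{whenever }|\nabla\ell|=1.\tag{11}
$$

The first lemma converts a random label into a clustering by a standard vertex argument, as in [14].

**Lemma 11.** *For every random label $S$ with $M$ values, there is a clustering $S'$ of size $M(k+2)$ such that $H_{S'}(\tilde\ell)\ge H_S(\tilde\ell)$ for all affine $\ell$.*

*Proof.* Consider the $K\times M$ stochastic matrices whose associated labels have the same values of $\mathbb P(S=j)$ and $\mathbb E[P_kY\mathbf 1_{S=j}]$ as $S$. By (10), all these labels have the same $H_S(\tilde\ell)$.

The matrices form a nonempty polytope defined by nonnegativity and at most $K+M(k+1)$ equations. A vertex has at most that many nonzero entries. Every row has a nonzero entry, so at most $M(k+1)$ rows have more than one.

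Make each of those sources a singleton cluster, and group the others by their label. The label of the vertex is conditionally independent of the source index given the resulting cluster $S'$. Jensen's inequality completes the proof. ∎

The second lemma is the origin of the logarithmic gain. It shows that a noisy label still detects a positive part far below the noise level.

**Lemma 12.** *Let $T$ be a bounded random variable and let $Z\sim\mathcal N(0,1)$ be independent of it. For $b>0$ and $q=\bar\Phi(b)$,*
$$\|T_+\|\le\frac1b+\frac4q\,H_{T+Z}(T).$$

*Proof.* We may assume $\|T_+\|\ge1/b$. Let $\phi=(T+Z-b)_+$ and
$$\Psi(t)=\mathbb E(t+Z-b)_+=\int_{-\infty}^t\bar\Phi(b-r)\,dr .$$
For $t\ge0$, we have $\Psi(t)\ge qt$. For $r\ge0$, we have $\bar\Phi(b+r)\le qe^{-br}$. So for $t<0$,
$$|t|\Psi(t)\le q|t|e^{-b|t|}/b\le q/(2b^2).$$
Therefore
$$\mathbb E[\phi T]=\mathbb E[T\Psi(T)]\ge q\Big(\|T_+\|^2-\frac1{2b^2}\Big)\ge\frac q2\|T_+\|^2.$$
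The same tail bound gives $\mathbb E(Z-b)_+^2\le2q/b^2\le1/b^2$, so $\|\phi\|\le2\|T_+\|$. Hence $H_{T+Z}(T)\ge q\|T_+\|/4$. ∎

**Step 1: the bound $O(x)$.** We follow the rounding scheme of [11]. Let $k\ge1$ and $\delta=\sqrt{L/k}$. In an orthonormal basis of the range of $P_k$, round the coordinates of $P_kY$ independently and without bias to adjacent multiples of $\delta$. Call the result $S$.

Since $|S|\le2\sqrt L$, the integer vector $S/\delta$ has $\ell_1$ norm at most $2k$. So $S$ takes at most $2^k\binom{3k}{k}\le16^k$ values. For $|\nabla\ell|=1$,
$$\|\tilde\ell-\mathbb E[\tilde\ell\mid S]\|\le\|\tilde\ell-\ell(S)\|\le\delta/2.$$

Lemma 11 gives a clustering $S'$ of size $16^k(k+2)\le48^k$. Applying its conclusion to $\pm\ell$ shows that $\|\mathbb E[\tilde\ell\mid S']\|\ge\|\mathbb E[\tilde\ell\mid S]\|$. By Pythagoras and (11), $\|\ell-\mathbb E[\ell\mid S']\|\le3\delta/2$. By (4), the price is at most $9L/(4k)$.

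Take $k=\lfloor\log_{48}m\rfloor$, or use a single cluster if $m<48$. This gives $\Pi_{\rm cl}(L,m)\le Cx$, which suffices when $x$ is bounded.

**Step 2: a Gaussian label.** Now let $x$ exceed a large absolute constant. Since $m\ge L$, the number $m$ is also large, and $x\le m$. Set
$$k=M=\lfloor\sqrt m/2\rfloor,\qquad \eta=\tfrac1{16}\log m,\qquad\omega=\sqrt{L/\eta}=4\sqrt x .$$
Let $U=P_kY/\omega$, so that $|U|^2\le\eta$. Let $G=U+Z$, where $Z$ is an independent standard Gaussian vector in $\mathbb R^d$ with density $\varphi$.

Choose $b$ so that $q=\bar\Phi(b)=x^{-1/20}$. Then $b^2\asymp\log x$.

For $\ell$ with unit gradient $u$, write $T=\tilde\ell/\omega=\langle u,U\rangle-a$. Call $\ell$ *central* if $|a|\le2\sqrt\eta$, in which case $|T|\le3\sqrt\eta$. The variable $T+\langle u,Z\rangle$ is a function of $G$, so Lemma 12 gives
$$
\|T_+\|\le1/b+(4/q)H_G(T).\tag{12}
$$

**Step 3: reduction to $M+1$ labels.** We use random coding, as in [15]. For $g\in\mathbb R^d$, let
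$$f_g(i)=\frac{\varphi(g-U_i)}{\mathbb E\varphi(g-U)}.$$
Then $\mathbb Ef_g=1$ and $\mathbb E[f_gT]=\mathbb E[T\mid G=g]$. If $i$ is fixed and $g$ is drawn from the law of $G$, then $f_g(i)$ has mean one. By convexity of $t\mapsto1/t$, its second moment is at most
$$\mathbb E\int\frac{\varphi(g-U_i)^2}{\varphi(g-U)}\,dg=\mathbb E\,e^{|U_i-U|^2}\le e^{4\eta}=m^{1/4}.$$

Draw $g_1,\dots,g_M$ independently from the law of $G$. Put
$$\bar f=\frac1M\sum_jf_{g_j},\qquad A=\{i:\bar f(i)\le2\},\qquad\hat H(T)^2=\frac1M\sum_j(\mathbb E[f_{g_j}T])_+^2 .$$
We bound two errors in expectation over the $g_j$.

- Off $A$, we have $\bar f\le2(\bar f-1)^2$. So $\mathbb E[\bar f\mathbf 1_{A^c}]$ has expectation at most $2m^{1/4}/M$.
- The mean of $\hat H(T)^2$ is $H_G(T)^2$. Also $\mathbb E[f_gT]=\langle u,\mathbb E[f_gU]\rangle-a$, where $|\mathbb E[f_gU]|\le\sqrt\eta$. The function $t_+^2$ is $6\sqrt\eta$-Lipschitz on $|t|\le3\sqrt\eta$. By (F3), the supremum of $|\hat H(T)^2-H_G(T)^2|$ over central $\ell$ has expectation at most $72\eta/\sqrt M$.

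Since $m$ is large, we can fix $g_1,\dots,g_M$ such that, for all central $\ell$,
$$
\mathbb E[\bar f\mathbf 1_{A^c}T^2]\le m^{-1/5},\qquad|\hat H(T)^2-H_G(T)^2|\le m^{-1/5}.
$$

Give source $i$ the label $S=j$ with probability $f_{g_j}(i)\mathbf 1_A(i)/(2M)$, and the label $0$ otherwise. These probabilities sum to at most one by the definition of $A$. Since $\mathbb P(S=j)\le1/(2M)$ for $j\ge1$, (10) gives
$$2H_S(T)^2\ge\frac1M\sum_j(\mathbb E[f_{g_j}\mathbf 1_AT])_+^2 .$$
By the triangle and Cauchy–Schwarz inequalities,
$$
\sqrt2\,H_S(T)\ge\hat H(T)-\big(\mathbb E[\bar f\mathbf 1_{A^c}T^2]\big)^{1/2}\ge H_G(T)-2m^{-1/10}.\tag{13}
$$

**Step 4: the clustering.** Lemma 11 gives a clustering $S'$ of size $(M+1)(k+2)\le m$. By (11), $\|\ell-\tilde\ell\|\le\omega m^{-1/10}$. Hence
$$\|\ell_+\|\le\omega\|T_+\|+\omega m^{-1/10},\qquad \omega H_S(T)\le H_{S'}(\ell)+\omega m^{-1/10}.$$
Moreover, $m^{-1/10}/q\le x^{-1/20}\le1/b$. Combining these bounds with (12) and (13), we obtain for central $\ell$
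$$
\|\ell_+\|\le\frac6q\,H_{S'}(\ell)+\frac{C\omega}{b}.\tag{14}
$$

Inequality (14) also holds for the other $\ell$. If $a>2\sqrt\eta$, then $T_+=0$. If $a<-2\sqrt\eta$, the values of $\ell$ at the sources are positive and within a factor three of each other, so $\|\ell_+\|\le3\mathbb E\ell\le3H_{S'}(\ell)$.

By (3), (14) and the Cauchy–Schwarz inequality, the price of $S'$ is at most
$$36/q^2+C^2\omega^2/b^2=O\big(x^{1/10}+x/\log x\big)=O(x/\log x).\qquad∎$$

### Appendix C: Proof of Proposition 5

Let $k=\lceil C_1\log m\cdot\log(\Delta(2+x))\rceil$, where $C_1$ is a large absolute constant. In particular, $k\ge196$ and $v\le x$. Write $Y=\sqrt v\,\xi$ with $\xi$ uniform on $\{\pm1\}^k$. For $u\in\{\pm k^{-1/2}\}^k$, let
$$\ell_u=\sqrt v\,\big(\langle u,\xi\rangle-\tfrac14\big).$$
As a function of $Y$, this has unit gradient.

**Separate sources.** The variable $V=\langle u,\xi\rangle$ is symmetric, with $\mathbb EV^2=1$ and $\mathbb EV^4\le3$. By Hölder's inequality, $\mathbb E|V|\ge1/\sqrt3$. So $\mathbb E(V-\frac14)_+\ge\frac12(\frac1{\sqrt3}-\frac14)>\frac17$, and
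$$
\sqrt v/7\le\mathbb E(\ell_u)_+\le\|(\ell_u)_+\|\le\sqrt v.\tag{15}
$$

**Merged sources.** Normalize $\mathbb Ef_j=1$, and put $p_j=\|f_j\|^{-2}$ and $c_j=\mathbb E[f_j\xi]$. By Cauchy–Schwarz, $p_j\le\mathbb P(f_j>0)$, so $\sum_jp_j\le\Delta$. Also $|c_j|^2\le k$, and (5) gives $|c_j|^2\le2\log(1/p_j)$.

For $w=\sum_j\alpha_jf_j\in\mathcal W$, all cross terms in $\|w\|^2$ are nonnegative, so $\|w\|^2\ge\sum_j\alpha_j^2/p_j$. By Cauchy–Schwarz again,
$$
H_{\mathcal W}(\ell_u)^2\le v\sum_jp_j\big(\langle u,c_j\rangle-\tfrac14\big)_+^2.\tag{16}
$$

Take $u$ uniformly at random, and let $\sigma_j^2=|c_j|^2/k\le1$. Terms with $c_j=0$ vanish. For the others, Hoeffding's inequality gives
$$\mathbb E_u\big(\langle u,c_j\rangle-\tfrac14\big)_+^2\le\int_0^\infty2t\,e^{-(t+1/4)^2/(2\sigma_j^2)}dt\le2e^{-1/(32\sigma_j^2)}\le2\exp\Big(-\frac{k}{64\log(1/p_j)}\Big).$$

Let $\tau=1/(1000(2+x))$. The terms with $p_j\le\tau/m$ contribute at most $2\tau$ to the expected sum in (16). For the remaining terms, $\log(1/p_j)\le C\log m$, because $x\le2m$. They contribute at most
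$$2\Delta\,\big(\Delta(2+x)\big)^{-C_1/(64C)}\le2\tau$$
when $C_1$ is large. By Markov's inequality, at least half of the $u$ satisfy
$$H_{\mathcal W}(\ell_u)^2\le8\tau v\le\min\{v/250,\ 1/125\}.$$
For these $u$, (15) gives
$$
\frac{1+\|(\ell_u)_+\|^2}{1+H_{\mathcal W}(\ell_u)^2}\ge1+\frac{v/49-v/250}{1+1/125}\ge1+\frac v{70}.\tag{17}
$$
By (3), $\Pi(\mathcal W)\ge v/70$. With $\Delta=1$, this completes the proof of Theorem 4.

**The targets.** Let $v\ge1$, and assign to each $u$ the target (8), which does not depend on $\mathcal W$. Bessel's inequality and (15) give $|\mathbb E[(\ell_u)_+Y]|\le v$. So
$$|y_0|\le7(1+v)/\sqrt v\le14\sqrt v\le\sqrt L .$$
By (9) and (15), $s^*\ge v/(49(1+v))\ge1/98$. By (9) and (17), $s_{\mathcal W}\le70/v$ for at least half of the $u$. Substituting into (6) finishes the proof. ∎

### Appendix D: Proofs of Theorem 7 and Corollary 8

The bound $cL/\log^2m$ is Proposition 5 with $\Delta=m$.

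The other bound uses Gaussian geometry. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$. Truncating $\gamma$ to a half-space moves its mean by at least $a$, using a density of squared norm about $e^{a^2/2}$. The next lemma shows that mixtures from a short list must pay far more in some direction. Its proof adapts the argument of [12, Sec. 3.1].

**Lemma 13.** *There is an absolute constant $a_0$ with the following property. Let $a\ge a_0$, $m\ge2$,*
$$k=\lceil e^{0.14a^2}\log m\rceil,\qquad B=e^{0.86a^2}.$$
*For any bounded probability densities $f_1,\dots,f_m$ with respect to $\gamma$, there is a unit vector $u$ such that every convex combination $w$ of the $f_j$ with $\int\langle u,z\rangle w\,d\gamma\ge a$ satisfies $\int w^2d\gamma>B$.*

*Proof.* All estimates below hold for large $a$, uniformly in $m$.

Suppose that each $u$ has a mixture $w_u=\sum_j\alpha_j(u)f_j$ violating the conclusion. Draw $u$ uniformly from $\{\pm k^{-1/2}\}^k$. Then draw $S=j$ with probability $\alpha_j(u)$, and draw $z$ from $f_S\,d\gamma$. The variables $u$ and $z$ are independent given $S$.

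Let $V=\langle u,z\rangle$. Then $\mathbb EV\ge a$. By Cauchy–Schwarz,
$$
\mathbb P(\pm V\ge t)\le\sqrt B\,e^{-t^2/4}\qquad(t\ge0),\tag{18}
$$
and so $\mathbb EV^2\le Ca^2$.

Since $S$ has at most $m$ values, the mutual informations $I(u;S)$ and $I(S;z)$ are at most $\log m$. The density of $z$ is an average of the $w_u$, so its squared norm is at most $B$. Hence
$$
\mathbb E\,D(f_S\gamma\,\|\,\gamma)=I(S;z)+D(\operatorname{law}(z)\,\|\,\gamma)\le\log m+\log B\le2a^2\log m.\tag{19}
$$

*Isolating a Gaussian component.* Let $n=\lceil e^{0.13a^2}\log m\rceil\le k$. Given $S$, draw $u_1,\dots,u_n$ independently from the conditional law of $u$, and independently of $z$.

Gram–Schmidt gives orthonormal vectors $\mathbf e_1,\dots,\mathbf e_n$ with $u_t=r_t+\sigma_t\mathbf e_t$. Here $r_t$ is the projection of $u_t$ onto the span of $\mathbf e_1,\dots,\mathbf e_{t-1}$, and $\sigma_t=(1-|r_t|^2)^{1/2}$. If $\sigma_t=0$, choose $\mathbf e_t$ by a fixed rule depending on the earlier vectors.

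Let $\zeta_t=\langle\mathbf e_t,z\rangle$, and let $\mathcal F_t$ be generated by $S,u_1,\dots,u_n,\zeta_1,\dots,\zeta_{t-1}$. By (19) and the chain rule, there is an index $t$ with
$$
\mathbb E\,D\big(\operatorname{law}(\zeta_t\mid\mathcal F_t)\,\big\|\,\mathcal N(0,1)\big)\le\kappa:=2a^2e^{-0.13a^2}.\tag{20}
$$
Fix this $t$. The pair $(u_t,z)$ has the same law as $(u,z)$, so we may write
$$V=W+\sigma_t\zeta_t,\qquad W=\langle r_t,z\rangle .$$
Both $W$ and $\sigma_t$ are $\mathcal F_t$-measurable.

*The component $W$ is often large.* By (F1) and (20),
$$\mathbb E\big(\mathbb E[\zeta_t\mid\mathcal F_t]\big)^2\le2\kappa,\qquad\mathbb E\zeta_t^2\le4\kappa+2\log2 .$$
So $\mathbb EW\ge a-\frac12$ and $\mathbb EW^2\le Ca^2$. By Cauchy–Schwarz,
$$\tfrac12\le\mathbb E(W-a+1)_+\le Ca\,\mathbb P(W\ge a-1)^{1/2}.$$

*The coefficient $\sigma_t$ is usually near one.* Let $P$ be a fixed orthogonal projection of rank at most $n$. For uniform $u$ and standard Gaussian $g$,
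$$\mathbb E\,e^{k|Pu|^2/4}=\mathbb E\,e^{\sqrt{k/2}\,\langle Pg,u\rangle}\le\mathbb E\,e^{|Pg|^2/4}\le2^{n/2}.$$
Apply (F1) to the law of $u_t$ given $S,u_1,\dots,u_{t-1}$, and average. This gives $\frac k4\mathbb E|r_t|^2\le\log m+\frac n2$. By Markov's inequality, $\mathbb P(\sigma_t<0.99)\le Ce^{-0.01a^2}$.

It follows that the event $\mathcal E=\{W\ge a-1,\ \sigma_t\ge0.99\}$ has probability at least $c/a^2$.

*The contradiction.* If $\zeta_t$ were standard normal and independent of $\mathcal F_t$, the event $\mathcal E\cap\{\zeta_t\ge a/2\}$ would have probability
$$p\ge ca^{-2}\,\bar\Phi(a/2)=e^{-0.125a^2-o(a^2)}\ge4\kappa .$$
By (20) and (F2), its true probability is at least $p/4$. On this event, $V\ge1.495a-1$. So (18) gives
$$e^{-0.125a^2-o(a^2)}\le\exp\Big(0.43a^2-\frac{(1.495a-1)^2}4\Big)\le e^{-0.128a^2},$$
which is false for large $a$. ∎

**Proof of Theorem 7.** Enlarge $a_0$ as needed. Choose $a>0$ with $a^2=\max\{a_0^2,\log x\}$, and take $k$ and $B$ from Lemma 13. Then $k\ge a^2$.

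Partition $\mathbb R^k$ into the outer cell $\{|z|>4\sqrt k\}$ and finitely many cells of positive measure and diameter at most $e^{-a^2}$. For $z\sim\gamma$, let $\bar z$ be the conditional mean of $z$ given its cell. By symmetry, $\bar z=0$ on the outer cell, so $|\bar z|\le4\sqrt k$ everywhere. The outer cell has measure at most $e^{-9k/2}$. So every unit vector $u$ satisfies
$$
\mathbb E\langle u,z-\bar z\rangle^2\le e^{-2a^2}+\sqrt3\,e^{-9k/4}\le4e^{-2a^2}.\tag{21}
$$

Use one source for each cell, with sample size proportional to its measure. Set $Y=\sqrt v\,\bar z$ with $v=L/(16k)$, so that $|Y|^2\le L$.

Fix an aggregation of size $m$, and view its normalized members as densities that are constant on cells. Take $u$ from Lemma 13, and let $\ell=\sqrt v(\langle u,\bar z\rangle-a)$. By (21),
$$\|\ell_+\|^2\ge v\Big(\sqrt{\bar\Phi(a+1)}-2e^{-a^2}\Big)^2\ge ve^{-0.51a^2}.$$

Now let $w\in\mathcal W$ with $\mathbb Ew=1$, and put $\mu=\int\langle u,z\rangle w\,d\gamma$. Since $w$ is constant on cells, $\mathbb E[w\ell]=\sqrt v(\mu-a)$. If $\mu>a$, then $\|w\|^2>B$ by Lemma 13, and $\mu^2\le2\log\|w\|^2$ by (5). Hence
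$$H_{\mathcal W}(\ell)^2\le2v\,\frac{\log B}{B}\le ve^{-0.85a^2}.$$
By (3),
$$
1+\Pi(\mathcal W)\ge\frac{1+ve^{-0.51a^2}}{1+ve^{-0.85a^2}}.\tag{22}
$$

If $x\le e^{a_0^2}$, then $a=a_0$ and $v\asymp x$ is bounded. In this case (22) gives $\Pi(\mathcal W)\ge cx$.

Otherwise $x=e^{a^2}$, and $v\ge xe^{-0.14a^2}/32\ge e^{0.85a^2}$. The right side of (22) is then at least $\frac12x^{0.34}\ge1+x^{1/3}$. ∎

**Proof of Corollary 8.** If $\log m\ge CL/\varepsilon$, then $m\ge\max\{2,L\}$, and Theorem 4 gives $\Pi_{\rm agg}\le\Pi_{\rm cl}\le\varepsilon$.

Conversely, suppose that $\Pi_{\rm agg}(L,m)\le\varepsilon\le1$ with $m\ge2$. Theorem 7 forces $x\le C\varepsilon$, that is, $\log m\ge cL/\varepsilon$. When $L/\varepsilon$ is large, this excludes $m=2$, and hence also $m=1$. ∎

### Appendix E: Proofs of Propositions 9 and 10

**Proof of Proposition 9.** Let $\mathbf e_0,\dots,\mathbf e_m$ be orthonormal. Place sources of equal size at
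$$Y=\sqrt L\,(0.9\,\mathbf e_j\pm0.1\,\mathbf e_0),\qquad j=1,\dots,m .$$
The distance within a pair is $0.2\sqrt L$, and all other distances exceed $1.2\sqrt L$.

If the pairs are merged, then $\ell=\langle\mathbf e_0,Y\rangle$ has $H_{\mathcal W}(\ell)=0$ and $\|\ell_+\|^2=L/200$. By (3), the price is at least $L/200$.

If the sources are instead grouped by the sign of $\langle\mathbf e_0,Y\rangle$, the covariance within each cluster has operator norm at most $0.81L/m$. By (4), the price is at most $L/m$. ∎

**Proof of Proposition 10.** For a subspace $\mathcal W$, the value $H_{\mathcal W}(\ell)$ is the norm of the orthogonal projection of $\ell$ onto $\mathcal W$.

The subspace in Algorithm 1 contains $\ell(P_{m-1}Y)$. By (11), $H_{\mathcal W}(\ell)^2\ge\|\ell\|^2-L/m$ whenever $|\nabla\ell|=1$. By (3), its price is at most $L/m$.

For the lower bound, let $Y$ be uniform on $\{\pm\sqrt L\,\mathbf e_j:1\le j\le m+1\}$, where the $\mathbf e_j$ are orthonormal. The functions $\langle u,Y\rangle$, with $u$ in the span of the $\mathbf e_j$, form a space of dimension $m+1$. So for any $\mathcal W$ of dimension at most $m$, some unit $u$ in this span makes $\ell=\langle u,Y\rangle$ orthogonal to $\mathcal W$. Then $H_{\mathcal W}(\ell)=0$ and $\|\ell_+\|^2=L/(2(m+1))$, and (3) applies. ∎
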